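# On Convex Optimization That Is Faster Than Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Srebro & Sridharan (2012) turn bounds on the oracle complexity of convex optimization into bounds on learning, at the price of logarithmic factors. We show that learning can really be harder, even when the domain is the unit ball of a Banach space and the objectives are Lipschitz in its norm. We construct spaces in which the oracle complexity at accuracy $\beta$ is $\Theta(\beta^{-2})$, as in Hilbert space. For each $\eta>0$, one such space forces regret $\Omega(\sqrt T\log^{1-\eta}T)$ on every online algorithm, although its sample complexity is $\Theta(\beta^{-2})$. In another, proper agnostic learning has sample complexity $\Theta(\beta^{-2}\log\log(1/\beta))$. The optimization bounds count oracle queries only.

## 1 Introduction

In black-box convex optimization, an algorithm minimizes an unknown convex function over a set $\mathcal W$, knowing that its sub-gradients lie in a set $\mathcal X$. The same two sets define problems of learning with linear predictors, from either i.i.d. or adversarial data. For the unit ball of an infinite-dimensional Hilbert space, accuracy $\beta$ costs $\Theta(\beta^{-2})$ queries, samples or online rounds.

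Srebro & Sridharan (2012) proved that part of this agreement is general. Oracle complexity dominates the fat-shattering dimension, and so, by their Corollary 4, $O(\beta^{-2})$ queries for optimization imply $O(\beta^{-2}\log^4(1/\beta))$ samples for learning. They also point out that mirror descent, an online method, is nearly optimal for offline optimization in many spaces. We ask whether these connections can be made exact. Does optimization at the Hilbert rate imply learning at the Hilbert rate?

We show that it does not, even in the classical *dual case*, where $\mathcal W$ and $\mathcal X$ are the unit balls of a Banach space and its dual. Our main result (Theorem 5) gives, for every $\eta>0$, a space in which oracle complexity and sample complexity are both $\Theta(\beta^{-2})$, while online regret is $\Omega(\sqrt T\log^{1-\eta}T)$. Any optimization guarantee derived from a worst-case regret bound, such as the usual one for mirror descent, therefore needs $\Omega(\log^{2-2\eta}(1/\beta))$ times too many queries.

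Our second result (Theorem 7) gives a space with oracle complexity $\Theta(\beta^{-2})$ in which learners that output a predictor in $\mathcal W$ need $\Theta(\beta^{-2}\log\log(1/\beta))$ samples. So Corollary 4 cannot be made lossless in the dual case. For comparison, we record that for general pairs its best possible factor is $\log^2(1/\beta)$ (Proposition 8).

The closest work on optimization is by Bullins *et al.* (2026). They bound oracle complexity by the sequential fat-shattering dimension up to logarithmic factors, and they beat regret-based rates for non-dual pairs (see also Martínez-Rubio & Guzmán, 2026). Their gain comes from a domain that is small relative to the norm, which is not available in the dual case. Online learning in Banach spaces is governed by martingale type and uniformly convex renormings (Pisier, 1975a; Srebro *et al.*, 2011), and spaces of type 2 without martingale type 2 are known (Pisier, 1975b). Talagrand (2004) constructed a space of infratype 2 without type 2. This separates fat-shattering from Rademacher averages (see also Mendelson & Vershynin, 2004), but gives no optimization algorithm. To our knowledge, no Banach space was known to have oracle complexity $O(\beta^{-2})$ without online regret $O(\sqrt T)$.

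Section 2 fixes the definitions, and Section 3 proves the upper bound on oracle complexity used in all the examples. Sections 4 and 5 treat online and statistical learning. Two standard lemmas are proved in the appendix.

## 2 Oracle-Based Optimization and Learning

Let $\mathcal B$ be a real Banach space, $\mathcal W\subset\mathcal B$ closed and convex, and $\mathcal X\subset\mathcal B^\star$ centrally symmetric, with $|\langle w,x\rangle|\le1$ on $\mathcal W\times\mathcal X$. We write $|\cdot|$ for Euclidean norms and $\epsilon_t$ for independent uniform signs. Constants $c,C$ may change from line to line.

### 2.1 Convex Lipschitz Optimization

**Definition 1.** The oracle complexity $m(\beta)$ is the least number of queries to a local oracle with which a deterministic algorithm finds a $\beta$ sub-optimal point of every convex $f:\mathcal W\to\mathbb R$ that has a sub-gradient in $\mathcal X$ at each point.

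Our algorithm uses only function values and such sub-gradients. For lower bounds we use Theorem 1 of Srebro & Sridharan (2012): $m(\beta)\ge\mathrm{fat}_{2\beta}$, the fat-shattering dimension of $\{x\mapsto\langle w,x\rangle:w\in\mathcal W\}$ on $\mathcal X$. With Dvoretzky's theorem it gives

$$m(\beta)=\Omega(\beta^{-2})\quad\text{in every infinite-dimensional dual case.}\tag{1}$$

### 2.2 Learning Problems

**Definition 2.** The sample complexity $n(\beta)$ is the least $n$ with the following property. For every loss $\ell(\langle w,x\rangle,y)$ that is 1-Lipschitz in its first argument, some learner with output in $\mathcal W$ has expected excess risk at most $\beta$ on $n$ samples from any distribution.

A *tree* of depth $T$ is a sequence $x_t=x_t(\epsilon_1,\dots,\epsilon_{t-1})$, $t\le T$. Put

$$\mathfrak R_T(\mathcal W,\mathcal X)=\sup_{\text{trees in }\mathcal X}\ \mathbb E\sup_{w\in\mathcal W}\sum_{t\le T}\epsilon_t\langle w,x_t\rangle ,$$

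and let $R_T$ be the same supremum over fixed sequences. Both are nondecreasing in $T$. The losses $w\mapsto-\epsilon_t\langle w,x_t\rangle$ show that the minimax regret of online linear optimization is at least $\mathfrak R_T$, even for randomized algorithms.

**Lemma 1.** *Let $\omega(n)$ be $1$, $\sqrt{\log\log n}$ or $\log n$. If $R_n=O(\sqrt n\,\omega(n))$, then $n(\beta)=O(\beta^{-2}\omega(1/\beta)^2)$. If $R_n=\Theta(\sqrt n\,\omega(n))$, the matching lower bound holds, already for the absolute loss.*

**Definition 3** (Rakhlin *et al.*, 2015)**.** Given a tree of pairs $(x_t,s_t)\in\mathcal X\times\mathbb R$, a path $\epsilon$ is *realized at scale $\gamma$* if some $w\in\mathcal W$ has $\epsilon_t(\langle w,x_t\rangle-s_t)\ge\gamma/2$ for all $t$. The sequential fat-shattering dimension $\mathrm{sfat}_\gamma$ is the largest depth of a tree whose paths are all realized.

## 3 Upper Bound On Oracle Complexity

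An *expert* reads pairs $(x_t,s_t)$ one at a time and outputs a sign after each. Write $\binom N{\le d}=\sum_{i\le d}\binom Ni$. The next lemma is the construction of Ben-David *et al.* (2009), with margins.

**Lemma 2.** *Suppose $\mathrm{sfat}_\gamma\le d$. There are at most $\binom N{\le d}$ experts such that, for any $N$ pairs and any $w\in\mathcal W$, one expert outputs the sign of $\langle w,x_t\rangle-s_t$ whenever $|\langle w,x_t\rangle-s_t|\ge\gamma/2$. In particular, a tree of depth $N$ has at most $\binom N{\le d}$ paths realized at scale $\gamma$.*

The following theorem is a form of the bound of Bullins *et al.* (2026) with no logarithmic loss at exponent 2. The minimax step follows their approach and that of Abernethy *et al.* (2009).

**Theorem 3.** *Suppose that $\mathcal W$ is weakly compact or that we are in the dual case. If $V\ge1$ and $\mathrm{sfat}_\gamma\le V^2/\gamma^2$ for all $\gamma>0$, then $m(\beta)\le CV^2/\beta^2$ for $\beta\le1$.*

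*Proof.* If $\mathcal B$ is not reflexive, the two unit balls contain sequences with $\langle w_i,x_k\rangle=\frac12\mathbf 1[k\le i]$ (James, 1964). Binary search then gives $\mathrm{sfat}_{1/2}=\infty$. So $\mathcal W$ is weakly compact in both cases.

Consider a game of $T$ rounds. In round $t$ the player picks $w_t\in\mathcal W$. The adversary picks $\ell_t(w)=(\langle w,x_t\rangle-b_t)_+$ with $x_t\in\mathcal X$, and the player pays $\ell_t(w_t)$. The adversary must keep a common zero of all its losses in $\mathcal W$, so $0\le\ell_t\le2$. The value with $k$ rounds left and zero set $\mathcal V$ satisfies $\Phi_0=0$ and

$$\Phi_k(\mathcal V)=\min_{w\in\mathcal W}\sup_\ell\big[\ell(w)+\Phi_{k-1}(\mathcal V\cap\{\ell=0\})\big].$$

The losses are convex and weakly continuous. By the minimax theorem (Fan, 1953), we may exchange the minimum with a supremum over finitely supported distributions of $\ell$. Choosing nearly optimal distributions gives a legal random sequence $\ell_1,\dots,\ell_T$, with conditional laws $P_t$, such that

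$$\Phi_T(\mathcal W)\le1+\mathbb E\sum_t\min_w\mathbb E_{\ell\sim P_t}\ell(w).$$

Generate this sequence as follows. In round $t$, draw two independent candidates from $P_t$, and let a fair coin select $\ell_t$. Call the other candidate $\ell'_t$. Let $w^*$ be a common zero of $\ell_1,\dots,\ell_T$, chosen as a function of these losses. Given these losses, $\ell'_t$ has law $P_t$. Hence

$$\Phi_T(\mathcal W)\le1+\mathbb E\sum_t\ell'_t(w^*)=1+\int_0^2\mathbb EN_\gamma\,d\gamma,\qquad N_\gamma=\#\{t:\ell'_t(w^*)\ge\gamma\}.$$

Fix $\gamma\ge\gamma_0:=V/\sqrt T$. Give the $2T$ candidates, in the order drawn, to the experts of Lemma 2 as pairs $(x,b+\gamma/2)$. Some expert outputs $-1$ on every selected candidate and $+1$ on at least $N_\gamma$ others. An expert's outputs in a round are determined before the coin is tossed. So a fixed expert outputs $+1$ in at least $k$ rounds, and never on a selected candidate, with probability at most $2^{-k}$. A union bound gives

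$$\mathbb EN_\gamma\le2+\log_2\binom{2T}{\le V^2/\gamma^2}\le2+\frac{V^2}{\gamma^2}\log_2\frac{2e\gamma^2}{\gamma_0^2}.$$

Using $N_\gamma\le T$ for $\gamma<\gamma_0$ and integrating, we get $\Phi_T(\mathcal W)\le C_0V\sqrt T$.

To minimize $f$, query the points $w_t$ of the player's optimal strategy. Give the strategy the sub-gradient $x_t$ and $b_t=\langle w_t,x_t\rangle-\beta/2$, and stop if this move is illegal. Output the best query. If no query is $\beta$ sub-optimal, then any $\beta/2$ sub-optimal point is a zero of all the losses. In that case every move is legal and the player pays $T\beta/2$. This is impossible for $T>(2C_0V/\beta)^2$. ∎

We verify the hypothesis through the following criterion.

**Lemma 4.** *Suppose there is a constant $A$ such that, for all large $T$ and every tree $(x_t)$ of depth $T$ in $\mathcal X$, one can find*

- *a pair $(\mathcal W',\mathcal X')$ with $\mathfrak R_T(\mathcal W',\mathcal X')\le A\sqrt T$, and a tree $(x'_t)$ in $\mathcal X'$;*
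- *a family of at most $2^{T/4}$ real-valued trees $(v_t)$,*

*such that for each path and each $w\in\mathcal W$, some $w'\in\mathcal W'$ and some $(v_t)$ satisfy*

$$|\langle w,x_t\rangle-\langle w',x'_t\rangle-v_t|\le A/\sqrt T$$

*along that path. Then $\mathrm{sfat}_\gamma\le V^2/\gamma^2$ for some $V$ and all $\gamma>0$.*

*Proof.* A tree of depth $d\le T$ with all paths realized at scale $\gamma$ forces $\mathfrak R_T\ge d\gamma/2$. So $(\mathcal W',\mathcal X')$ has dimension at most $T/10$ at scale $20A/\sqrt T$.

A path of $(x_t,s_t)$ realized at scale $22A/\sqrt T$ is realized at scale $20A/\sqrt T$ in one of the trees $(x'_t,s_t-v_t)$. By Lemma 2, there are at most $2^{T/4}\binom T{\le T/10}<2^T$ such paths. Thus $\mathrm{sfat}_{22A/\sqrt T}<T$ for all large $T$. Since $\mathrm{sfat}_\gamma$ is monotone and vanishes for $\gamma>2$, the claim follows. ∎

## 4 Lower Bound On Online Learning

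**Theorem 5.** *For every $\eta>0$ there is a reflexive Banach space for which, in the dual case,*

$$m(\beta)=\Theta(\beta^{-2}),\qquad n(\beta)=\Theta(\beta^{-2}),\qquad \mathfrak R_T=\Omega(\sqrt T\log^{1-\eta}T).$$

The space lets an online adversary collect regret $\sqrt T$ at many time scales simultaneously. An optimization algorithm can identify the coarse scales by cutting, while the fine scales behave as in a smooth space. The use of segments of a tree is borrowed from James (1974).

Fix $q\ge4$ with $q>1/\eta$. Constants in this section may depend on $q$ and $\eta$.

### 4.1 The Space and Its Regret

For $L\ge2$ let $K=2L^3+1$ and $N=K^L$. The *vertices* are the sign strings of length at most $N$.

A *block* of level $j\in\{0,\dots,L\}$ is a pair $I=(j,u)$, whose *root* $u$ has length less than $N$ and divisible by $K^j$. A block $(i,u')$ *lies in* $I$ if $i\le j$ and $u'$ extends $u$ by fewer than $K^j$ signs. Each block lies in exactly one block of every higher level.

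A *segment* $J$ over $I$ is a continuation of $u$ by $K^j$ signs. Write $I(J)=I$, and let $s(J)$ be the sign of the sum of these signs. For $i\le j$, the segment splits into $K^{j-i}$ consecutive segments $J'\subset J$ of level $i$.

Consider real vectors $h$ indexed by blocks. Write $h_j$ for the part of $h$ on level $j$, and $h^I$ for its restriction to the blocks lying in $I$. For a segment $J$ of level $j$, set

$$a_J=\sum_{i=0}^jK^{(i-j)/2}\sum_{J'\subset J\text{ of level }i}s(J')\,e_{I(J')}.$$

Each of the levels $0,\dots,j$ of $a_J$ is a unit vector. The restriction of $a_J$ to levels at most $i$ equals $K^{(i-j)/2}\sum_{J'}a_{J'}$, summed over $J'\subset J$ of level $i$.

For $r\ge0$ let $M_r=K^{2^r}$. Let $\mathcal A_{j,r}$ consist of the sums $\sum_kc_ka_{J_k}$ with $|c|\le1$, where the $J_k$ are at most $M_r$ segments of level $j$ over distinct blocks. Define the space $F_L$ by

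$$\|h\|^q=\sum_j|h_j|^q+\sum_{j,r}\big(4^{-r}\rho_{j,r}(h)\big)^q,\qquad\rho_{j,r}(h)=\sup_{w\in\mathcal A_{j,r}}\langle w,h\rangle .$$

Let $F$ be the $\ell_q$-sum of the finite-dimensional spaces $F_L$, and let $\mathcal B=F^\star$. Then $\mathcal B$ is reflexive and $\mathcal X$ is the unit ball of $F$. Note that

$$\sum_{L,j,r}1/M_r<\infty.\tag{2}$$

*Proof of the regret bound in Theorem 5.* For $t\le N$, let $I_j(t)$ be the level-$j$ block rooted at the prefix of $\epsilon$ of length $K^j\lfloor(t-1)/K^j\rfloor$. The vectors $x_t=\sum_je_{I_j(t)}$ form a tree.

The only level-$j$ block $I$ with $x_t^I\ne0$ is $I_j(t)$. Hence $\rho_{j,r}(x_t)\le\sum_{d\ge0}K^{-d/2}\le2$, and $\|x_t\|\le CL^{1/q}$. Taking $J$ to be the whole path, Khinchin's inequality gives

$$\mathbb E\Big\|\sum_t\epsilon_tx_t\Big\|\ge\mathbb E\sum_{j=0}^LK^{(j-L)/2}\sum_{J'\subset J\text{ of level }j}\Big|\sum_{t\in J'}\epsilon_t\Big|\ge(L+1)\sqrt{N/2}.$$

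So $\mathfrak R_N\ge cL^{1-1/q}\sqrt N$.

For large $T$, take the largest $L$ with $N\le T$. Then $L\ge c\log T/\log\log T$. Let $k$ be the largest odd integer at most $T/N$. Repeat each $x_t$ for $k$ rounds, and move down the tree according to the majority sign of these rounds. Jensen's inequality gives $\mathfrak R_T\ge\sqrt{k/2}\,\mathfrak R_N\ge c\sqrt T\log^{1-\eta}T$. ∎

### 4.2 A Decomposition of the Predictors

Call a norm *smooth* if

$$(\mathbb E\|x+\epsilon y\|^q)^{2/q}\le\|x\|^2+(q-1)\|y\|^2\quad\text{for all }x,y.$$

The real line is smooth (Bonami, 1970). By Minkowski's inequality, $\ell_p$-sums of smooth spaces are smooth for $2\le p\le q$. Iterating the inequality shows that every tree in a smooth space satisfies

$$\mathbb E\Big\|\sum_t\epsilon_tx_t\Big\|^2\le(q-1)\sum_t\mathbb E\|x_t\|^2.\tag{3}$$

We need one particular smooth norm. Put $\nu(u)=0$ for $u$ of length $N$, and recursively

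$$\nu(u)^2=\sum_{I\text{ rooted at }u}h_I^2+\big(\nu(u+)^4+\nu(u-)^4\big)^{1/2},\qquad\|h\|_{\rm tr}=\nu(\emptyset).$$

Let $P(h)$ be the largest sum of $h_I^2$ over the blocks rooted on a single path. Induction and Cauchy–Schwarz give

$$P(h)\le\|h\|_{\rm tr}^2\le\sqrt{P(h)}\,|h|.\tag{4}$$

**Lemma 6.** *Fix $L,j,r$ and $T\ge2$, and put $M=M_r$. There are a smooth space $Y$ and nonlinear maps $\Lambda,\Gamma$ from the unit ball of $F_L$ into $Y$ and $\ell_2$ with the following properties.*

*(a) For each $w\in\mathcal A_{j,r}$ there are $z\in Y^\star$ and $y\in\ell_1$, with $\|z\|\le2$ and $\|y\|_1\le M^{-1}\sqrt{T/\log T}$, such that for all $h$ in the unit ball,*

$$|\langle w,h\rangle-\langle z,\Lambda(h)\rangle-\langle y,\Gamma(h)\rangle|\le\frac1{M\sqrt T}.$$

*(b) We have $|\Gamma(h)|\le1/M$ and*

$$\|\Lambda(h)\|\le\Big(D\sum_{d_1\le d<d_2}|h_{j-d}|^2\Big)^{1/2}+\rho_{j-d_2,r+7}(h)+\frac1M.$$

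*Here $d_1,d_2$ do not depend on $j$, $D=d_2-d_1\le52\cdot2^r$, and terms of negative level are zero.*

*Proof.* Write $w=\sum_kc_ka_{J_k}$. We have $M\ge17$, $\sum|c_k|\le\sqrt M$ and $|a_J|^2\le M$. On the unit ball, $|h|^2\le L+1\le M$. Level $j-d$ of $w$ has Euclidean norm at most 1 and $\ell_1$ norm at most $\sqrt MK^{d/2}$.

Let $d_1$ be the largest integer with $K^{d_1}\le\max(1,T/M^{22})$, and $d_2$ the smallest with $K^{d_2}\ge M^{28}T$. Then $K^{d_1}\ge T/M^{23}$ and $K^D\le M^{52}$.

If $\log T>M^2$, take $\Lambda=0$, $\Gamma(h)=M^{-3/2}h$ and $y=M^{3/2}w$. This works because $\|y\|_1\le2M^2K^{L/2}$ and $4M^6K^L\le e^{M^2}/M^2\le T/\log T$.

Assume now that $\log T\le M^2$. Call level $j-d_1$ *coarse* and level $j-d_2$ *fine*. Split $w=w^{\rm top}+w^{\rm mid}+w^{\rm bot}$, where $w^{\rm top}$ is on the levels above the coarse one and $w^{\rm bot}$ is on the fine level and below.

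The top part will go into $y$. For the middle part, let $\Lambda_1h$ be $\sqrt D$ times the restriction of $h$ to the middle levels, and let $z_1=w^{\rm mid}/\sqrt D$. It remains to represent $w^{\rm bot}$. We may assume $j\ge d_2$, since otherwise it is zero and the maps defined for it below are omitted.

*The pattern.* Fix a vector $p$ with $|p|^2\le M$. We will take $p=h$, but Section 4.3 needs general $p$.

A vertex $u$ is *heavy* if $\sum p_I^2\ge M^{-9}$, summed over the blocks whose root equals or extends $u$. Otherwise it is *light*. Prefixes of heavy vertices are heavy, and at most $M^{10}$ heavy vertices are pairwise incomparable. Consequently at most $M^{10}$ vertices have two heavy children.

A segment is *inside* if its endpoint is heavy. It is *crossing* if its root is heavy and its endpoint is light. Each $J_k$ contains at most one crossing segment of each level.

A coarse block $I$ is *big* if $|p^I|\ge M^{-15}$, and *small* otherwise. There are at most $M^{31}$ big blocks. A fine block is *clean* if it lies in a big block and exactly one segment over it is inside. There are at most $M^{31}M^{10}K^D\le M^{93}$ clean blocks.

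*Light roots.* For an arbitrary $h$, write $h=h^{\rm light}+g$ according to whether the root of a block is light or heavy. Put $\Lambda_2h=Mh^{\rm light}$, measured in $\|\cdot\|_{\rm tr}$, and $z_2=w^{\rm bot}/M$. Each $a_J$ is supported on blocks rooted on one path, so $z_2$ has dual norm at most 1 by (4). Also $P(p^{\rm light})\le M^{-9}$, so (4) gives

$$\|\Lambda_2p\|_{\rm tr}\le1/M.\tag{5}$$

We are left with $\langle w^{\rm bot},g\rangle$. A segment with a light root contributes nothing to it. On the support of $a_J$ for an inside segment $J$, we have $g=h$.

*Big blocks.* For a clean block $I'$, let $(\Lambda_3h)_{I'}=\langle a_{J'},h\rangle$, where $J'$ is the inside segment over $I'$. Let the other entries be zero. Since $M^{93}\le M_{r+7}$, we have $|\Lambda_3h|\le\rho_{j-d_2,r+7}(h)$. Put

$$z_3=K^{-d_2/2}\sum_kc_k\sum_{\text{fine }J'\subset J_k}e_{I(J')},\qquad|z_3|\le1.$$

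Compare $\langle z_3,\Lambda_3h\rangle$ with the contribution of the big blocks to $\langle w^{\rm bot},g\rangle$, one fine segment at a time. The terms agree unless the segment is crossing, or its block has two inside segments. The first exception occurs at most $M$ times. The second occurs at most $M^{10}$ times, because such a block contains a vertex with two heavy children. Each exception costs at most $2\sqrt M|h|K^{-d_2/2}$.

*Small blocks.* Suppose $d_1\ge1$. Index $\Gamma'h$ by coarse segments $J$. If $J$ is inside and over a small block, let $(\Gamma'h)_J=\langle a_J^{\rm bot},h\rangle$, where $a_J^{\rm bot}$ is the restriction of $a_J$ to the fine level and below. Let the other entries be zero. At most $M^{10}$ inside segments lie over any block, so $|\Gamma'h|^2\le M^{11}|h|^2$.

Let $y'$ have entry $c_kK^{-d_1/2}$ at each coarse $J\subset J_k$. Then $\langle y',\Gamma'h\rangle$ is the contribution of the small blocks, except for at most one crossing segment for each $k$. If $d_1=0$, take $y'=0$ and $\Gamma'=0$. Again at most one coarse segment for each $k$ is left out.

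Altogether, for every $h$,

$$\Big|\langle w-w^{\rm top},h\rangle-\sum_{i=1}^3\langle z_i,\Lambda_ih\rangle-\langle y',\Gamma'h\rangle\Big|\le MK^{-d_1/2}\max_{I\text{ small}}|h^I|+4M^{21/2}K^{-d_2/2}|h|.\tag{6}$$

Now take $p=h$ in the unit ball. The right side of (6) is at most $(M^{-5/2}+4M^{-3})/\sqrt T\le1/(M\sqrt T)$. Let $\Lambda(h)=(\Lambda_1h,\Lambda_2h,\Lambda_3h)$ in the $\ell_2$-sum of the three spaces, and let $z=(z_1,z_2,z_3)$. Put

$$\Gamma(h)=(\Gamma'h,h)/(2M^7),\qquad y=2M^7(y',w^{\rm top}).$$

The vectors $y$ and $z$ do not depend on $h$, and (b) holds. If $d_1=0$, then $y=0$. Otherwise

$$\|y\|_1\le M^9K^{d_1/2}\le\sqrt T/M^2\le M^{-1}\sqrt{T/\log T}.\qquad∎$$

### 4.3 Oracle Complexity and Sample Complexity

*Proof that $m(\beta)=\Theta(\beta^{-2})$ in Theorem 5.* The norm of $F$ is an $\ell_q$-sum of seminorms. By Hahn–Banach, each $w\in\mathcal W$ is a combination, with coefficients in the unit ball of $\ell_q^\star$, of two kinds of vectors: Euclidean unit vectors on single levels, and elements of $4^{-r}\mathrm{conv}(\mathcal A_{j,r})$. Lemma 6(a) passes to convex hulls.

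For $x\in\mathcal X$, collect all its levels $h_j$ and all the vectors $4^{-r}\Lambda(h)$ of Lemma 6 in one $\ell_q$-sum $Y$. This space is smooth. Call the result $\Lambda(x)$. Then $\|\Lambda(x)\|\le C$, by considering the three terms of Lemma 6(b):

- For fixed $L$ and $r$, the first term has $\ell_q$ norm over $j$ at most $D\|h\|$, and $4^{-r}D\le52\cdot2^{-r}$.
- The second term is bounded using the norm of $F_L$ itself, since $(j,r)\mapsto(j-d_2,r+7)$ is injective.
- The third term is summable by (2).

Collect the vectors $\Gamma(h)$ in one $\ell_2$-sum, and rescale so that $|\Gamma(x)|\le1$. By (2), every $w\in\mathcal W$ has $z,y$ with $\|z\|\le2$ and $\|y\|_1\le R:=C\sqrt{T/\log T}$ such that

$$|\langle w,x\rangle-\langle z,\Lambda(x)\rangle-\langle y,\Gamma(x)\rangle|\le C/\sqrt T\quad\text{for all }x\in\mathcal X.$$

Fix a tree $(x_t)$ of depth $T$. Delete the entries of $\Gamma(x_t)$ that are smaller than $1/T$ in absolute value. This costs at most $R/T$ and leaves at most $T^2$ entries. Along each path, number the remaining coordinates in order of first appearance. This gives a tree $(\Gamma_t)$ in the unit ball of $\ell_2^{T^3}$. On a given path, $y$ becomes a vector in $\mathbb R^{T^3}$ with $\ell_1$ norm at most $R$.

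Let $k=\lfloor T/(20\log T)\rfloor$. By Maurey's sampling argument (Pisier, 1981), $y$ is within Euclidean distance $R/\sqrt k\le C$ of an average $\hat y$ of $k$ vectors from $\{0,\pm Re_i\}$. For large $T$ there are at most $(2T^3+1)^k\le2^{T/4}$ such averages.

Apply Lemma 4 with $v_t=\langle\hat y,\Gamma_t\rangle$, $x'_t=(\Lambda(x_t),\Gamma_t)$ and $w'=(z,y-\hat y)$. The last two lie in balls of constant radius in a smooth space and its dual, so (3) gives the required bound on $\mathfrak R_T$. Theorem 3 and (1) complete the proof. ∎

*Proof that $n(\beta)=\Theta(\beta^{-2})$ in Theorem 5.* We show that the spaces $F_L$ have type 2 with a common constant. Take fixed vectors $h^{(t)}\in F_L$ with $\sum_t\|h^{(t)}\|^2=1$, and put

$$S=\sum_t\epsilon_th^{(t)},\qquad p_I=\Big(\sum_t(h_I^{(t)})^2\Big)^{1/2}.$$

Then $|p|^2\le K$. For each $j,r$, use this pattern $p$ in (6) with $T=2$, so that $d_1=0$. The maps $\Lambda_i$ are now linear, and

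$$\rho_{j,r}(S)\le|\Lambda_1S|+|\Lambda_3S|+\|\Lambda_2S\|_{\rm tr}+M\max_{I\text{ small}}|S^I|+4M^{-3}|S|.$$

As in the previous proof, the levels $h_j$ and the vectors $4^{-r}\Lambda_1h$ and $4^{-r}\Lambda_3h$ define a map of norm at most $C$ into a smooth space. By (3), their total contribution to $\mathbb E\|S\|$ is at most $C$.

Each of the other three terms has expectation $O(1/M)$:

- We have $\mathbb ES_I^4\le3p_I^4$. Induction over the vertices with Minkowski's inequality gives $\mathbb E\|\Lambda_2S\|_{\rm tr}^4\le3\|\Lambda_2p\|_{\rm tr}^4$, and (5) applies.
- We have $\mathbb E\max_{I\text{ small}}|S^I|^4\le3\sum_{I\text{ small}}|p^I|^4\le3M^{-29}$.
- We have $\mathbb E|S|\le\sqrt M$.

By (2), $\mathbb E\|S\|\le C$. The inequalities of Kahane and Minkowski carry type 2 over to the $\ell_q$-sum $F$, so $R_n=O(\sqrt n)$. Repeating one unit vector gives $R_n\ge\sqrt{n/2}$. Now apply Lemma 1. ∎

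## 5 Lower Bound On Agnostic PAC Learning

**Theorem 7.** *There is a reflexive Banach space for which, in the dual case,*

$$m(\beta)=\Theta(\beta^{-2})\qquad\text{and}\qquad n(\beta)=\Theta\big(\beta^{-2}\log\log(1/\beta)\big).$$

*The lower bound on $n(\beta)$ holds for the absolute loss and every learner with output in $\mathcal W$.*

The construction is a twisted sum in the style of Kalton & Peck (1979), with the twist compressed into spaces of small dimension.

*Proof.* For $j\ge1$ let $\tau_j=2^{-2^j}$ and $A_j=\{i\in\mathbb N:1/\tau_j\le i\le2^{1/\tau_j}\}$. Choose unit vectors $u_{j,i}$, $i\in A_j$, in a Euclidean space $E_j$ of dimension $4\tau_j^{-17}$, with pairwise inner products at most $\tau_j^8$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Put $U_ja=\sum_{i\in A_j}a_iu_{j,i}$. Then

$$|U_ja|^2\le2|a|^2\quad\text{whenever $a$ has at most $\tau_j^{-8}$ nonzero entries.}\tag{7}$$

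Let $H_ja$ keep the entries of $a$ with $|a_i|>\tau_j$ and set the others to zero. For $|a|\le1$, it has at most $\tau_j^{-2}$ nonzero entries and $\ell_1$ norm at most $1/\tau_j$. Put $\Omega(a)=(U_jH_ja)_j$. Among finitely supported vectors in $\ell_2\oplus\bigoplus_jE_j$, define

$$\mathcal S=\{(a,\Omega(a)+h):|a|\le1,\ |h|\le1\}.$$

Each $i$ belongs to finitely many $A_j$, so $\Omega(a)$ is finitely supported. The set $\mathcal S$ is symmetric, coordinatewise bounded, and spans the finitely supported vectors. Let $\mathcal B$ be the completion of these vectors under $\|w\|=\sup_{x\in\mathcal S}\langle w,x\rangle$. Then $\mathcal S\subset\mathcal X$.

*Martingale estimate.* To bound $\mathfrak R_T(\mathcal W',\mathcal X)$ for a bounded $\mathcal W'\subset\mathcal B$, it suffices to consider trees in $\mathcal S$. Indeed, once a nearly maximizing $w$ is fixed for each path, the expectation is a sum over nodes of terms $\langle v,x\rangle$ with $v\in\mathcal B$. Each term is at most $\|v\|=\sup_{x\in\mathcal S}\langle v,x\rangle$.

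So let $x_t=(a_t,\Omega(a_t)+h_t)$, and put

$$a=\sum_t\epsilon_ta_t,\qquad\lambda=\max(|a|,\sqrt T),\qquad D_j=\sum_t\epsilon_tH_ja_t-\lambda H_j(a/\lambda).$$

Then $\lambda\le T$, $\mathbb E\lambda^2\le2T$, and

$$\sum_t\epsilon_tx_t=\lambda\big(a/\lambda,\Omega(a/\lambda)\big)+\Big(0,\sum_t\epsilon_th_t\Big)+\big(0,(U_jD_j)_j\big).\tag{8}$$

The first two terms have expected dual norm $O(\sqrt T)$. The dual norm of the third is at most its Euclidean norm. By (7) and orthogonality of martingale differences,

$$\mathbb E|U_jD_j|^2\le12T\quad\text{for every }j.\tag{9}$$

Call $j$ *high* if $\tau_j\le1/T$. We claim that

$$\mathbb E\sum_{j\text{ high}}|U_jD_j|^2\le84T.\tag{10}$$

For high $j$, the vector $D_j$ has at most $(T+1)\tau_j^{-2}$ nonzero entries, so (7) applies. Fix a coordinate $i$, and write

$$\alpha_t=(a_t)_i,\qquad\alpha=\sum_t\epsilon_t\alpha_t,\qquad Q_t=\sum_{s\le t}\alpha_s^2.$$

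When $Q_t>0$, let $j_t$ be the first high level with $\tau_j<\sqrt{Q_t}$. It depends only on $\epsilon_1,\dots,\epsilon_{t-1}$ and is nonincreasing in $t$. If $Q_T=0$, all $(D_j)_i$ vanish. Otherwise there are three cases.

- If $j<j_T$ is high, then every $|\alpha_t|\le\tau_j$ and $|\alpha|\le\sqrt{TQ_T}\le\lambda\tau_j$. So $(D_j)_i=0$.
- If $j>j_T$, express $D_j$ through the entries that $H_j$ discards. This gives $|(D_j)_i|\le(T+\lambda)\tau_j\le2\tau_{j-1}$. The squares of these terms sum to at most $8Q_T$.
- If $j=j_T$, then $|\alpha_t|\le\tau_j$ at all times before $j_t$ reaches $j$. So $\sum_t\epsilon_t(H_ja_t)_i$ is a difference of two values of the martingale $Z_t=\sum_{s\le t}\epsilon_s\alpha_s\mathbf 1[|\alpha_s|>\tau_{j_s}]$. Hence $|(D_j)_i|\le|\alpha|+2\max_t|Z_t|$.

Doob's inequality now gives $\mathbb E\sum_{j\text{ high}}(D_j)_i^2\le42\,\mathbb EQ_T$. Summing over $i$ proves (10).

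At most $\log_2\log_2T$ levels are not high. So (8)–(10) give

$$R_T\le\mathfrak R_T\le C\sqrt{T\log\log T}.\tag{11}$$

*Oracle complexity.* Let $E\subset\mathcal B^\star$ be the sum of the spaces $E_j$ with $\tau_j>T^{-1/20}$. Its dimension is $O(T^{17/20})$. Let $E^\perp\subset\mathcal B$ be its annihilator, and put $\mathcal W'=3\mathcal W\cap E^\perp$. At most five levels are neither high nor contained in $E$. Therefore (8)–(10) give $\mathfrak R_T(\mathcal W',\mathcal X)\le C\sqrt T$.

Choose points $\hat w\in\mathcal W$ whose images form a $1/(2\sqrt T)$-net of the image of $\mathcal W$ in $\mathcal B/E^\perp$. For large $T$, at most $(5\sqrt T)^{\dim E}\le2^{T/4}$ points suffice. Every $w\in\mathcal W$ is within $1/\sqrt T$ of some $\hat w+w'$ with $w'\in\mathcal W'$.

Lemma 4 applies with $x'_t=x_t$ and $v_t=\langle\hat w,x_t\rangle$. Theorem 3 and (1) give $m(\beta)=\Theta(\beta^{-2})$. The proof of Theorem 3 also shows that $\mathcal B$ is reflexive.

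*Sample complexity.* For large $n$, the set $\mathcal J=\{j:\log_2(2n)\le1/\tau_j\le n^{1/3}\}$ has size $\ell\ge c\log\log n$. For $j\in\mathcal J$, the set $A_j$ contains every integer $i$ with $n<i\le2n$. Summing over these $i$, put

$$S=\sum_i\epsilon_i(e_i,\Omega(e_i)),\qquad g_j=\sum_i\epsilon_iu_{j,i},\qquad w=(0,(g_j)_{j\in\mathcal J}).$$

Then $\langle w,S\rangle=|w|^2$ and $\mathbb E|w|^2=n\ell$. By the definition of the norm,

$$\|w\|\le|w|+\sum_{j\in\mathcal J}\tau_j^{-1}\max_{i\in A_j}|\langle g_j,u_{j,i}\rangle|.$$

Each inner product is a Rademacher sum of variance at most $1+n\tau_j^{16}$. So the expected maximum is at most $2\tau_j^{-1/2}(1+\sqrt n\,\tau_j^8)$, and $\mathbb E\|w\|\le\sqrt{n\ell}+C\sqrt n$.

Since $|w|^2\le\|w\|\,\|S\|_\star$, the Cauchy–Schwarz and Khinchin–Kahane inequalities give

$$R_n\ge\mathbb E\|S\|_\star\ge\frac{(\mathbb E|w|)^2}{\mathbb E\|w\|}\ge c\sqrt{n\ell}.$$

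This matches (11), and Lemma 1 completes the proof. ∎

Outside the dual case the best possible factor is easy to find. The upper bound below is a direct consequence of known results, and the example is the usual multi-scale example for Dudley's integral.

**Proposition 8.** *For every pair with $m(\beta)=O(\beta^{-2})$, we have $n(\beta)=O(\beta^{-2}\log^2(1/\beta))$. Some such pair has $n(\beta)=\Theta(\beta^{-2}\log^2(1/\beta))$.*

*Proof.* Theorem 1.2 of Rudelson & Vershynin (2006) states that the integrals over $(0,\infty)$ of the square roots of uniform $L_2$ entropy and of fat-shattering dimension agree up to absolute constants. On $n$ points we have $\mathrm{fat}_\gamma\le\min(n,C/\gamma^2)$. Dudley's inequality therefore gives $R_n=O(\sqrt n\log n)$.

For the example, let $\mathcal B$ be the $\ell_1$-sum of the spaces $\ell_\infty^{4^k}$, $k\ge1$. Let $\mathcal X$ be its dual unit ball, and let $\mathcal W=\prod_k[-2^{-k},2^{-k}]^{4^k}$, a compact set. Rounding each factor $k\le l$ to precision $2^{k-2l}$ gives a $3\cdot2^{-l}$-net of logarithmic size $O(4^l)$.

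Points realizing distinct paths at scale $\gamma$ are $\gamma$-separated. Hence $\mathrm{sfat}_\gamma=O(\gamma^{-2})$, and Theorem 3 applies. The inputs $x_i=(e_{i\bmod4^k})_k$ give

$$R_n\ge\sum_{k:\,4^k\le n}2^k\sqrt{\lfloor n/4^k\rfloor/2}\ge c\sqrt n\log n.$$

Lemma 1 gives both statements. ∎

## 6 Discussion

In the spaces of Theorems 5 and 7, the fat-shattering lower bound on oracle complexity is attained up to constants. Yet neither unit ball carries a bounded, continuous, strongly convex function, since such a function would give regret $O(\sqrt T)$. So the Hilbert rate of optimization does not require a prox-function. In Theorem 7 the hard losses are affine in $w$. The same lower bound therefore applies to optimization with unbiased noisy gradients, and noise alone costs an unbounded factor.

The results have limits. Theorem 5 bounds regret, and hence every guarantee derived from worst-case regret. It does not bound the error of particular mirror descent iterates on a fixed function. Theorem 7 does not cover improper learners, and the algorithm of Theorem 3 is not claimed to be computationally efficient.

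We also do not prove that our gaps are the largest possible in the dual case. Under the condition $\mathrm{sfat}_\gamma=O(\gamma^{-2})$, which our spaces satisfy, the entropy bound of Rakhlin *et al.* (2015) gives $\mathfrak R_T=O(\sqrt T\log^{3/2}T)$. Theorem 5 shows that the exponent of this logarithm cannot be reduced below 1.

## Appendix

*Proof of Lemma 1.* By symmetrization and contraction (Bartlett & Mendelson, 2002), empirical risk minimization has expected excess risk $O(R_n/n)$.

For the lower bound, take $N\ge n$ points nearly attaining $R_N$. Give them independent random signs as labels, and use the uniform distribution on the labeled points. The absolute loss is $1-y\langle w,x\rangle$.

The best predictor has expected correlation with the labels arbitrarily close to $R_N/N$. The learner's output is independent of the unseen labels, so its expected correlation is at most $R_n/N$. Hence the minimax excess risk is at least $(R_N-R_n)/N$. Taking $N=kn$ for a large constant $k$ makes this $\Omega(\omega(n)/\sqrt n)$. ∎

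*Proof of Lemma 2.* Index the experts by sets $A\subset\{1,\dots,N\}$ of size at most $d$. An expert keeps a set $\mathcal V$, initially $\mathcal W$. On reading $(x_t,s_t)$, it forms

$$\mathcal V^\pm=\{w\in\mathcal V:\pm(\langle w,x_t\rangle-s_t)\ge\gamma/2\}.$$

Give the empty set dimension $-1$. If $\mathcal V$ is nonempty, some sign $\sigma$ has $\mathrm{sfat}_\gamma(\mathcal V^\sigma)<\mathrm{sfat}_\gamma(\mathcal V)$, since otherwise two trees could be joined into a deeper one. Fix such a sign by any rule, and take $\sigma=1$ if $\mathcal V$ is empty. If $t\in A$, the expert outputs $\sigma$ and replaces $\mathcal V$ by $\mathcal V^\sigma$. Otherwise it outputs $-\sigma$.

Given $w$, put $t$ into $A$ exactly when $w\in\mathcal V^\sigma$. Then $w$ stays in $\mathcal V$, so this happens at most $d$ times, and the resulting expert has the required outputs. On a tree, each expert's outputs agree with exactly one path. This proves the last claim. ∎
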